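# Near efficiency of 1-D projections in non-Gaussian network tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Cao showed that in Gaussian network tomography one linear projection per link, chosen by a correlation rule, is as efficient as the joint distribution of the measurements. They left open the design problem for other link distributions. We show that the same rule is nearly optimal for a wide class of non-Gaussian distributions, including queueing delays with an atom at zero. The loss is governed by the largest leverage $\ell$ of the routing matrix, which is small in large traffic networks. In every submodel, the first $R$ moments of the projections retain the Fisher information up to a factor $1+C\ell$ and a remainder of order $\ell^R$. The constant does not depend on the size or topology of the network, and the order $\ell$ is sharp. For link cumulants, an explicit estimator attains the semiparametric bound up to a factor $1+C(\ell+1/n)$. We also prove a converse to the Gaussian theorem: for smooth positive densities, a finite set of projections is exactly efficient if and only if the links are Gaussian and the set contains the correlation rule.

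## 1. Introduction

Many quantities that describe a communication network are observed only through sums. Link delays add up along paths, and origin-destination flows add up on links. Both situations lead to the model

$$\mathbf Y=A\mathbf X, \tag{1}$$

where $A$ is a known $J\times I$ matrix and $\mathbf X$ has independent components, which we call links in either case. Their distributions are to be estimated from $n$ independent copies of $\mathbf Y$ [7, 10, 25]. The likelihood is an integral over $I-J$ dimensions. Practical methods therefore use pairwise likelihoods [20], characteristic functions [10] or moments [4, 19, 25]. A continuum of characteristic function conditions is efficient in parametric models [8], but it involves every direction in $\mathbb R^J$.

Chen and Cao [9] proposed to use only the marginal distributions of a few projections $\beta_k^T\mathbf Y$. Their *correlation rule* takes, for each link $k$, the projection most correlated with $X_k$. They proved that these $I$ projections are efficient for the variances of centered Gaussian links. For other models they gave simulations, and left open whether projections can be efficient and how they should be chosen.

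This paper addresses both questions. Let $\ell$ be the largest squared correlation between a link and its own projection. For the traffic through a router with $m$ ports, $\ell$ is of order $1/m$. There are three main results.

First, let $\mathcal I_X$, $\mathcal I_Y$ and $\mathcal I_{1D}$ be the information in $\mathbf X$, in $\mathbf Y$ and in the first $R$ moments of the $I$ projections. Theorem 3.1 states that in every submodel

$$\mathcal I_{1D}\le \mathcal I_Y\le(1+C\ell)\,\mathcal I_{1D}+C\ell^R\,\mathcal I_X . \tag{2}$$

The constant depends on $R$ and on bounds for the shapes of the link distributions. It does not depend on $I$, $J$, $A$ or the link variances. Smooth links require no condition on $A$. Atoms and jumps are allowed when $\ell\log I$ is small, and such a restriction is necessary. For the usual parametric families the last term can be absorbed, so the projections are as efficient as maximum likelihood up to a factor $1+C\ell$.

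Second, Theorem 3.2 leaves the link distributions unspecified. It determines the information bound for their cumulants up to a factor $1+C\ell$, and matches it in finite samples by solving one linear system.

Third, Theorem 3.3 shows that the qualification "nearly" cannot be removed by any finite design. Among smooth positive densities, exact efficiency characterizes the Gaussian distribution.

The closest statistical results that we know concern other models. Duval and Hoffmann [12] found that quadratic statistics become efficient for a coarsely sampled compound Poisson process. Balanov, Bendory and Edidin [2] proved near efficiency of moment methods for a weak latent signal in Gaussian noise, by approximating the score with polynomials. We also approximate the score. Here, however, the noise is made of the other links, so it is unknown and non-Gaussian, and the approximation must be uniform in the dimension.

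On the probabilistic side, our result is related to central limit theorems for the Fisher information of a location parameter [1, 16, 17]. Bubeck and Ganguly [6] extended these to linear images of product measures. Their bound involves $\ell+I\max_{j\ne k}P_{jk}^2$, with $P$ as in Section 2, and this does not tend to zero for the router. Tomography also needs scores of all orders, since locations are not identifiable.

Section 2 describes the method. Section 3 proves the three theorems. Section 4 treats traffic and delay models, including Poisson traffic, and shows that (2) is sharp. Section 5 concludes.

We use the following conventions. $A^j$ is the $j$th column of $A$. The Euclidean inner product and norm of tensors are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\|U\|=(E|U|^2)^{1/2}$. The entrywise $r$th power of a matrix $P$ is $P^{\circ r}$. The letters $C$ and $c$ denote positive constants that depend only on the numbers $B$ and $R$ of Section 3.1.

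## 2. Method of correlation projections

Let $I\ge2$, and let $A$ be a real matrix of rank $J$ with no zero column. Let $\theta_j=\operatorname{var}(X_j)\in(0,\infty)$, $\Theta=\operatorname{diag}(\theta_j)$ and $\Sigma=A\Theta A^T$. Standardize by

$$\xi_j=\frac{X_j-EX_j}{\sqrt{\theta_j}},\qquad a_j=\sqrt{\theta_j}\,\Sigma^{-1/2}A^j,\qquad W=\Sigma^{-1/2}(\mathbf Y-E\mathbf Y)=\sum_j\xi_ja_j .$$

Then $\sum_ja_ja_j^T=\mathrm{Id}$. Let $\mu_j$ be the distribution of $\xi_j$. The standardization is only a choice of units, and it is held fixed when the distributions are perturbed.

The correlation rule is $\beta_k\propto\Sigma^{-1}A^k$. Up to location and scale its projections are $Z_k=a_k^TW$. The matrix $P=(a_j^Ta_k)$ is an orthogonal projection of rank $J$, and the largest leverage is

$$\ell=\max_kP_{kk}=\max_k\operatorname{corr}^2(X_k,Z_k).$$

### 2.1. Identifiability

For $r\ge2$, the $r$th cumulants satisfy $\kappa_r(Z_k)=\sum_jP_{kj}^r\kappa_r(\xi_j)$. The matrix $P^{\circ r}$ is the Gram matrix of the tensors $a_j^{\otimes r}$. Let $\lambda_r$ be its smallest eigenvalue.

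The $r$th cumulant tensor of $W$ is $\sum_j\kappa_r(\xi_j)a_j^{\otimes r}$. Hence the equations from the $I$ projections have a unique solution exactly when those from the whole tensor do, namely when $\lambda_r>0$. Moreover, $\lambda_2>0$ implies $\lambda_r>0$ for all $r\ge2$, as one sees by contracting with a vector orthogonal to no $a_j$. For the correlation rule, the rank conditions of [9, Theorem 2.1] thus reduce to $\lambda_2>0$.

### 2.2. Parameter estimation

#### 2.2.1. Moment based inference

A regular one-parameter submodel has link scores $h=(h_1,\dots,h_I)$, with $h_j\in L^2(\mu_j)$ centered. The score of $\mathbf Y$ is $S_h=E[\sum_jh_j(\xi_j)\mid W]$; see [5]. Let $\Pi$ be the orthogonal projection onto

$$\mathcal L=\operatorname{span}\{Z_k^r-EZ_k^r:\ 1\le k\le I,\ 1\le r\le R\},$$

and define

$$\mathcal I_X(h)=\sum_j\|h_j\|^2,\qquad \mathcal I_Y(h)=\|S_h\|^2,\qquad \mathcal I_{1D}(h)=\|\Pi S_h\|^2 .$$

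In a parametric model these are quadratic forms in the parameter direction. Under the usual regularity conditions, $\mathcal I_Y^{-1}$ is the limit covariance of the maximum likelihood estimator. Likewise, $\mathcal I_{1D}^{-1}$ is that of the optimally weighted method of moments based on the $Z_k^r$ [14].

#### 2.2.2. Cumulant based inference

Suppose that $\lambda_r>0$ and $n\ge r\ge2$. Let $\tilde\Sigma$ be a fixed positive definite working value of $\Sigma$, and put $\beta_k=\tilde\Sigma^{-1}A^k$. Let $\hat k_r(\beta_k^T\mathbf Y)$ be Fisher's $k$-statistic, the symmetric unbiased estimator of the $r$th cumulant. Estimate the link cumulants by solving

$$\sum_j(\beta_k^TA^j)^r\,\hat\kappa_r(X_j)=\hat k_r(\beta_k^T\mathbf Y),\qquad k=1,\dots,I. \tag{3}$$

The coefficient matrix is the Gram matrix of linearly independent tensors, so it is invertible. The estimator is unbiased for every $\tilde\Sigma$. We write $\kappa=(\kappa_r(\xi_j))_j$ and $\hat\kappa=(\theta_j^{-r/2}\hat\kappa_r(X_j))_j$.

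## 3. Design of 1D projections for non-Gaussian tomography models

### 3.1. The non-Gaussian tomography model

Fix $B\ge1$ and an integer $R\ge1$. We use the following conditions, each required for all $j$.

**(C1)** $\operatorname{var}\varphi(\xi_j)\le B\,E\varphi'(\xi_j)^2$ for every $\varphi$ with a bounded continuous derivative.

**(C2)** $\mu_j$ has a density $f_j$ with weak derivatives $f_j^{(r)}=(-1)^r\rho_{jr}f_j$, where $E\rho_{jr}(\xi_j)^2\le B$ for $1\le r\le R$.

**(C3)** The absolutely continuous part of $\mu_j$ has density at least $1/B$ on some interval of length $1/B$. In addition $\ell\log I\le c_0$, where $c_0=c_0(B,R)>0$ is specified in the proof of Lemma 3.6.

Condition (C1) is the Poincaré inequality. It implies uniformly bounded exponential moments near the origin. We combine it with *either* (C2) *or* (C3). Log-concave distributions and M/M/1 delays satisfy (C1) and the first part of (C3).

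For a tuple $\mathbf j=(j_1,\dots,j_r)$ of links, put $a_{\mathbf j}=a_{j_1}\otimes\cdots\otimes a_{j_r}$. Call $\mathbf j$ *distinct* if its entries are distinct, and *repeated* otherwise. For a tensor $T$ of order $r$ put $t_{\mathbf j}=\langle T,a_{\mathbf j}\rangle$. Since $\sum_ja_ja_j^T=\mathrm{Id}$,

$$T=\sum_{\mathbf j}t_{\mathbf j}a_{\mathbf j},\qquad \sum_{\mathbf j}t_{\mathbf j}^2=|T|^2,\qquad \Big|\sum_{\mathbf j}u_{\mathbf j}a_{\mathbf j}\Big|^2\le\sum_{\mathbf j}u_{\mathbf j}^2 \tag{4}$$

for all coefficients $u_{\mathbf j}$. For a matrix $M$ we have $\sum_j(a_j^TMa_j)^2\le\ell\sum_j|Ma_j|^2=\ell|M|^2$. Applying this to each pair of positions gives

$$\sum_{\mathbf j\ \mathrm{repeated}}t_{\mathbf j}^2\le\binom r2\ell\,|T|^2. \tag{5}$$

Throughout this section $1\le r\le R$.

**Lemma 3.1.** *For each $k$, let $g_{k1},\dots,g_{kr}$ be centered, possibly complex, random variables with second absolute moments at most $b\ge1$. Suppose that the families for different $k$ are independent. Let $g_{\mathbf j}=\prod_kg_{k,n_k}$, where $k$ runs over the set of entries of $\mathbf j$ and $n_k$ is its multiplicity. Then*

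$$\Big\|\sum_{\mathbf j}u_{\mathbf j}g_{\mathbf j}\Big\|^2\le(rb)^r\sum_{\mathbf j}|u_{\mathbf j}|^2 .$$

*Proof.* Tuples with different sets of entries give orthogonal variables. Each set comes from at most $r^r$ tuples, and $\|g_{\mathbf j}\|^2\le b^r$. Apply the Cauchy–Schwarz inequality within each set. □

For a symmetric tensor $T$ of order $r$, define the Appell polynomial and its multilinear part by

$$H_T(w)=\langle T,\nabla_s^r\rangle\frac{e^{s^Tw}}{Ee^{s^TW}}\bigg|_{s=0},\qquad M_T=\sum_{\mathbf j\ \mathrm{distinct}}t_{\mathbf j}\,\xi_{j_1}\cdots\xi_{j_r}.$$

Differentiating $\log\{(1-\epsilon)Ee^{s^TW}+\epsilon e^{s^Tw}\}$ in $\epsilon$ shows that $H_T$ is the influence function of the $r$th cumulant tensor of $W$, paired with $T$. For $T=a_k^{\otimes r}$, it is a centered monic polynomial of degree $r$ in $Z_k$. Therefore $\mathcal L$ consists of the sums $\sum_{r\le R}H_{T_r}$ with $T_r\in\operatorname{span}\{a_k^{\otimes r}\}$.

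Similarly, let $q_{jr}(x)$ be the $r$th derivative of $e^{sx}/Ee^{s\xi_j}$ at $s=0$. Functions on $\mathbb R^J$ are evaluated at $W$ unless stated otherwise.

**Lemma 3.2.** *Under (C1), $E\nabla^kH_T$ equals $r!\,T$ for $k=r$ and vanishes for all other $k\ge0$. Moreover,*

$$\|H_T-M_T\|^2\le C\ell|T|^2,$$

*and both $\|M_T\|^2$ and $\|H_T\|^2$ differ from $r!|T|^2$ by at most $C\ell|T|^2$.*

*Proof.* The $k$th derivative in $w$ of the generating function has expectation $s^{\otimes k}$. This gives the first claim. At $w=W$ the generating function factorizes over the links, so $H_T=\sum_{\mathbf j}t_{\mathbf j}g_{\mathbf j}$ with $g_{kp}=q_{kp}(\xi_k)$.

The distinct tuples contribute $M_T$, and $\|M_T\|^2=r!\sum_{\mathrm{distinct}}t_{\mathbf j}^2$. The contribution of the repeated tuples is orthogonal to $M_T$. By Lemma 3.1 and (5), its squared norm is at most $C\ell|T|^2$. The remaining claims follow from (4) and (5). □

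This proof uses only the moment bounds that follow from (C1). The next lemma iterates the construction of Stein kernels from a Poincaré inequality in [11].

**Lemma 3.3.** *Under (C1), let $h\in L^2(\mu_j)$ be centered. There are centered functions $h^{[0]}=h,h^{[1]},\dots,h^{[R]}$ and numbers $c_r(h)$ such that $c_r(h)^2+\|h^{[r]}\|^2\le B^r\|h\|^2$ and*

$$E\big[h^{[r-1]}\varphi\big]=E\big[(c_r(h)+h^{[r]})\varphi'\big] \tag{6}$$

*whenever $\varphi$ is a polynomial or has a bounded continuous derivative. The derivative of $\kappa_r(\xi_j)$ along the score $h$ is $E[hq_{jr}]=r!\,c_r(h)$.*

*Proof.* By (C1), the functional $\varphi'\mapsto E[h^{[r-1]}\varphi]$ is well defined and has norm at most $\sqrt B\|h^{[r-1]}\|$ on a dense subspace of $L^2(\mu_j)$. Split its Riesz representer into its mean $c_r(h)$ and its centered part $h^{[r]}$. Polynomials are covered by truncating $\varphi'$. Finally, apply (6) $r$ times to $q_{jr}$, using $Eq_{jr}^{(k)}=0$ for $k<r$ and $q_{jr}^{(r)}=r!$. □

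Given link scores $h=(h_j)$, define

$$T_r=\sum_jc_r(h_j)\,a_j^{\otimes r},\qquad \Xi=\sum_jh_j^{[R]}(\xi_j)\,a_j^{\otimes R}.$$

By (4) and independence, $|T_r|^2\le C\mathcal I_X$ and $\|\Xi\|^2\le C\ell^R\mathcal I_X$. For $G$ polynomial or in $C_c^\infty(\mathbb R^J)$, repeated use of (6) gives

$$E[S_hG]=\sum_{r=1}^RE\langle T_r,\nabla^rG\rangle+E\langle\Xi,\nabla^RG\rangle. \tag{7}$$

If $T$ is symmetric of order $r\le R$, then $\nabla^RH_T$ is constant. Since $E\Xi=0$, Lemma 3.2 gives

$$E[S_hH_T]=r!\,\langle T_r,T\rangle. \tag{8}$$

For the function $h(x)=x$, (6) gives the Stein kernel $\tau_j=1+h^{[1]}(\xi_j)$, with $E\tau_j^2\le B$. Using it in one variable at a time, we obtain

$$E[M_TG]=E\langle\tilde T,\nabla^rG\rangle,\qquad \tilde T=\sum_{\mathbf j\ \mathrm{distinct}}t_{\mathbf j}\,\tau_{j_1}\cdots\tau_{j_r}\,a_{\mathbf j}. \tag{9}$$

**Lemma 3.4.** *For any independent $\tau_j$ with $E\tau_j=1$ and $E\tau_j^2\le2B$, the tensor in (9) satisfies $\|\tilde T-T\|^2\le C\ell|T|^2$.*

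*Proof.* Write $\tau_j=1+\epsilon_j$ and expand according to the positions that carry a factor $\epsilon$. By (4) and (5), the term with no such factor is within squared distance $C\ell|T|^2$ of $T$.

Consider a term with $d\ge1$ such positions, say the first $d$. It has the form

$$\sum_{\mathbf k\ \mathrm{distinct}}\epsilon_{k_1}\cdots\epsilon_{k_d}\,a_{\mathbf k}\otimes N_{\mathbf k},$$

where the $N_{\mathbf k}$ are nonrandom and $\sum_{\mathbf k}|N_{\mathbf k}|^2\le|T|^2$ by (4). Summands with different index sets are orthogonal, and $|a_{\mathbf k}|^2\le\ell^d$. The squared norm of the term is therefore at most $d!(2B\ell)^d|T|^2$. □

The next lemma removes derivatives from $G$ at a cost independent of the dimension. For $r=1$ it is a form of the Fisher information inequality of Zamir [26].

**Lemma 3.5.** *Let $F$ be a set of links with $\Sigma_F=\sum_{j\in F}a_ja_j^T\succeq\delta\,\mathrm{Id}$, where $\delta>0$. Let $U_j$, $j\in F$, be independent with densities as in (C2), and put $V=w+\sum_{j\in F}U_ja_j$. Then for every $w$, every tensor $T$ of order $r$ and every $G\in C_c^\infty$,*

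$$|E\langle T,\nabla^rG(V)\rangle|\le C\delta^{-r/2}|T|\,\|G(V)\|.$$

*Proof.* Put $u_{\mathbf j}=\langle T,(\Sigma_F^{-1})^{\otimes r}a_{\mathbf j}\rangle$ for $\mathbf j\in F^r$. Then $T=\sum u_{\mathbf j}a_{\mathbf j}$ and $\sum u_{\mathbf j}^2\le\delta^{-r}|T|^2$. The quantity $\langle a_{\mathbf j},\nabla^rG(V)\rangle$ is the partial derivative of $G(V)$ in $U_{j_1},\dots,U_{j_r}$. Integration by parts turns its expectation into $E[g_{\mathbf j}G(V)]$, where $g_{kp}=\rho_{kp}(U_k)$. These variables are centered, so Lemma 3.1 applies. □

### 3.2. Nearly optimal projections

We now show that every score is close to a sum of polynomials in single projections. The Stein kernels of some links are combined with the smoothness of the others, an idea used for independent sums in [22]. Two known results guarantee that enough smooth links remain.

**Partition theorem** [21, Corollary 1.5]. If $\sum_ja_ja_j^T=\mathrm{Id}$ and $|a_j|^2\le\ell$, then for every $M$ the indices can be split into $M$ groups $F$, each with $\Sigma_F\preceq(M^{-1/2}+\ell^{1/2})^2\,\mathrm{Id}$.

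**Matrix Chernoff bound** [24]. Under the same hypotheses, let the $\chi_j$ be independent Bernoulli$(\alpha)$ variables. Then $\sum_j\chi_ja_ja_j^T\succeq(\alpha/2)\mathrm{Id}$ except with probability at most $Je^{-\alpha/(8\ell)}$.

**Lemma 3.6.** *Assume (C1) and either (C2) or (C3). For all link scores $h$,*

$$\Big\|S_h-\sum_{r=1}^RH_{T_r}\Big\|^2\le C\ell\sum_{r=1}^R|T_r|^2+C\ell^R\,\mathcal I_X(h). \tag{10}$$

*Under (C2), the last term can be omitted if $\Xi=0$.*

*Proof.* The space $C_c^\infty$ is dense in $L^2$ of the distribution of $W$. By Lemma 3.2, it suffices to bound $|E[(S_h-\sum_rM_{T_r})G]|$, for $G\in C_c^\infty$, by $\|G\|$ times the square root of the right side of (10). By (7) and (9),

$$E\Big[\Big(S_h-\sum_rM_{T_r}\Big)G\Big]=\sum_rE\langle T_r-\tilde T_r,\nabla^rG\rangle+E\langle\Xi,\nabla^RG\rangle. \tag{11}$$

*Case (C2).* Suppose first that $\ell>1/(8R)$. Then (10) follows from $\|S_h\|^2\le\mathcal I_X$ and $\|H_T\|\le C|T|$. If $\Xi=0$, then (7) and Lemma 3.5, applied to all links, give $\|S_h\|\le C\sum_r|T_r|$. This proves the last assertion in this range.

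Now let $\ell\le1/(8R)$. Split the links into $8R$ groups, each with $\Sigma_F\preceq\mathrm{Id}/(2R)$. Let $U$ be one of the random tensors on the right of (11), of order $r$. It is a sum of functions of at most $R$ links each, so its Hoeffding components involve at most $R$ links.

For a collection $\mathcal A$ of at most $R$ groups, let $U_{\mathcal A}$ be the sum of the components that meet exactly the groups in $\mathcal A$. By orthogonality, $\|U_{\mathcal A}\|\le\|U\|$. The set $F$ of links outside these groups has $\Sigma_F\succeq\mathrm{Id}/2$, and $U_{\mathcal A}$ does not depend on them. Condition on the links not in $F$, and apply Lemma 3.5 and the Cauchy–Schwarz inequality. Summing over the at most $2^{8R}$ collections gives

$$|E\langle U,\nabla^rG\rangle|\le C\|U\|\,\|G\|. \tag{12}$$

Lemma 3.4 and the bound on $\|\Xi\|$ finish this case.

*Case (C3).* We split off a smooth part of each distribution, as in [3]. Let $\psi$ be the density proportional to $\{x(1/B-x)\}_+^{2R}$. It satisfies the bounds of (C2) with a constant $C$. Choose $\alpha=\alpha(B,R)>0$ with $\alpha\psi\le1/(2B)$, and set $c_0=\alpha/(16(R+1))$.

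We can write

$$\xi_j=\chi_jU_j+(1-\chi_j)V_j,$$

where all variables on the right are independent, $\chi_j$ is Bernoulli$(\alpha)$, and the density of $U_j$ is a translate of $\psi$. Also $\Pr(\chi_j=0\mid\xi_j)\ge1/2$. For a function $g$ of $\xi_j$, put

$$g^*=\frac{(1-\chi_j)\,g}{\Pr(\chi_j=0\mid\xi_j)}.$$

Then $g^*$ depends only on $(\chi_j,V_j)$ and vanishes when $\chi_j=1$. Moreover, $E[g^*\mid\xi_j]=g$ and $\|g^*\|^2\le2\|g\|^2$.

For a set $F$ of links, let $\Gamma_F$ be the event $\sum_{j\notin F}\chi_ja_ja_j^T\succeq(\alpha/4)\mathrm{Id}$, and let $\Gamma=\Gamma_\emptyset$. The event $\Gamma_F$ is independent of the variables indexed by $F$. It is contained in $\Gamma$, and it coincides with $\Gamma$ when $\chi_j=0$ for all $j\in F$. Since $R\ell\le Rc_0/\log2\le\alpha/4$, the Chernoff bound gives

$$\Pr(\Gamma_F^c)\le\eta:=Je^{-\alpha/(8\ell)}\qquad\text{for }|F|\le R.$$

Conditioning on all $(\chi_j,V_j)$ and using Lemma 3.5, we see that (12) holds for every tensor $U$ that depends only on these variables and vanishes outside $\Gamma$.

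Write $\approx$ for equality up to $C\sqrt\eta\,\|G\|$. For a distinct tuple $\mathbf j$ with set of entries $F$,

$$E[\xi_{j_1}\cdots\xi_{j_r}G]\approx E[1_{\Gamma_F}\xi_{j_1}\cdots\xi_{j_r}G]=E\big[1_\Gamma\,\tau_{j_1}^*\cdots\tau_{j_r}^*\langle a_{\mathbf j},\nabla^rG\rangle\big].$$

Similarly, if $\|h_j\|=1$, then

$$E[h_jG]\approx E[1_{\Gamma_{\{j\}}}h_jG]=\sum_rc_r(h_j)E\big[1_{\Gamma_{\{j\}}}\langle a_j^{\otimes r},\nabla^rG\rangle\big]+E\big[1_\Gamma\,(h_j^{[R]})^*\langle a_j^{\otimes R},\nabla^RG\rangle\big].$$

In the sum over $r$, we may replace $\Gamma_{\{j\}}$ by $\Gamma$ with an error of the same size. This follows from (12) with $U=1_{\Gamma\setminus\Gamma_{\{j\}}}a_j^{\otimes r}$.

Add these relations with their coefficients. We obtain (11) with $\tau_j^*$ and $(h_j^{[R]})^*$ in place of $\tau_j$ and $h_j^{[R]}$, with a factor $1_\Gamma$ in each term on the right, and with an error at most $C(I^R\eta\,\mathcal I_X)^{1/2}\|G\|$. By (C3) and $J\le I$,

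$$I^R\eta\le e^{-\alpha/(16\ell)}\le C\ell^R .$$

Now (12) and Lemma 3.4 finish the proof as before. □

**Theorem 3.1.** *Assume (C1) and either (C2) or (C3). There is a constant $C=C(B,R)$ such that, for all link scores $h$,*

$$\mathcal I_{1D}(h)\le\mathcal I_Y(h)\le(1+C\ell)\,\mathcal I_{1D}(h)+C\ell^R\,\mathcal I_X(h).$$

*Proof.* Each $H_{T_r}$ belongs to $\mathcal L$. By (8) and Lemma 3.2,

$$r!\,|T_r|^2=E[(\Pi S_h)H_{T_r}]\le C\,\mathcal I_{1D}^{1/2}\,|T_r|,$$

so that

$$|T_r|^2\le C\,\mathcal I_{1D}. \tag{13}$$

The difference $\mathcal I_Y-\mathcal I_{1D}$ is the squared distance from $S_h$ to $\mathcal L$. It is at most the left side of (10), and (13) gives the result. □

**Corollary 3.1.** *Under the same conditions, consider a parametric model of any dimension. Suppose that for some $2\le d\le R$ its link scores satisfy*

$$\|h_j\|^2\le B\sum_{r=2}^dc_r(h_j)^2, \tag{14}$$

*and that $\lambda_r\ge\ell^{R-1}$ for $2\le r\le d$. Then the information matrices satisfy*

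$$\mathcal I_{1D}\preceq\mathcal I_Y\preceq(1+C\ell)\,\mathcal I_{1D}.$$

*Proof.* We have $|T_r|^2\ge\lambda_r\sum_jc_r(h_j)^2$. Hence (13) and (14) give $\ell^R\mathcal I_X\le C\ell\,\mathcal I_{1D}$. □

Condition (14) says that the cumulants of orders $2,\dots,d$ determine the parameters of a link to first order. Since $R$ may be any fixed integer, the condition on $\lambda_r$ allows polynomial ill-conditioning.

**Remark.** Lemma 3.6 also explains why moments suffice. Replace one $\mu_i$ by a distribution $(1+h)\mu_i$ with the same first $R-1$ moments. The $\chi^2$ divergence between the two distributions of $\mathbf Y$ is exactly $\|S_h\|^2$. Here $T_r=0$ for $r<R$, so the divergence is at most $C\ell^R\|h\|^2$. For bounded $\|h\|$, no method can detect the change from $n=o(\ell^{-R})$ observations.

We next leave the link distributions unspecified. For $u\in\mathbb R^I$, the information bound for $u^T\kappa$ is

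$$\mathcal B(u)=\sup_h\frac{\{r!\sum_ju_jc_r(h_j)\}^2}{\mathcal I_Y(h)} .$$

By continuity, bounded scores give the same supremum, and they arise from the paths $(1+\epsilon h_j)\mu_j$. Thus every unbiased estimator based on $n$ copies of $\mathbf Y$ has variance at least $\mathcal B(u)/n$. Every regular estimator has limit variance at least $\mathcal B(u)$ [5].

**Theorem 3.2.** *Assume (C1). Let $2\le r\le R$ and $\lambda_r>0$, and put $\mathcal V(u)=r!\,u^T(P^{\circ r})^{-1}u$.*

(i) *Let $\nu$ be the condition number of $\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}$. For all $n\ge r$, the estimator (3) satisfies*

$$n\operatorname{var}(u^T\hat\kappa)\le\nu^r(1+C\ell+C/n)\,\mathcal V(u).$$

(ii) *If (C2) holds, or if (C3) holds and $\lambda_r\ge\ell^{R-1}$, then*

$$\mathcal B(u)\ge\mathcal V(u)/(1+C\ell).$$

*Proof.* Put $\gamma=(P^{\circ r})^{-1}u$ and $T=\sum_j\gamma_ja_j^{\otimes r}$. Then $\langle T,a_j^{\otimes r}\rangle=u_j$ and $r!|T|^2=\mathcal V(u)$.

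(i) Let $\Lambda=\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}$. By (3), $u^T\hat\kappa$ is the tensor $k$-statistic of $W$ paired with a tensor $T'$. This tensor lies in the span of the $(\Lambda^{-1}a_k)^{\otimes r}$ and satisfies $\langle T',a_j^{\otimes r}\rangle=u_j$. It therefore minimizes $\langle T',\Lambda^{\otimes r}T'\rangle$ under these constraints. Comparison with $T$ gives $|T'|^2\le\nu^r|T|^2$.

By Good's formula [13], $u^T\hat\kappa$ is the U-statistic whose kernel is the symmetrization of

$$\frac1r\Big\langle T',\Big(\sum_{p=1}^r\omega^pW_p\Big)^{\otimes r}\Big\rangle,\qquad\omega=e^{2\pi\sqrt{-1}/r},$$

where the $W_p$ are independent copies of $W$. Write $\sum_p\omega^pW_p=\sum_j\zeta_ja_j$. The $\zeta_j$ are independent, and $\omega\zeta_j$ has the same distribution as $\zeta_j$. Hence $E\zeta_j^p=0$ for $1\le p<r$.

Lemma 3.1, with $g_{jp}=\zeta_j^p-E\zeta_j^p$, now bounds the variance of the kernel by $C|T'|^2$. The linear part of the U-statistic is the sample mean of its influence function $H_{T'}$. Hoeffding's variance formula [15] gives

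$$\operatorname{var}(u^T\hat\kappa)\le\|H_{T'}\|^2/n+C|T'|^2/n^2,$$

and Lemma 3.2 proves (i).

(ii) We choose centered $g_j$ with $c_r(g_j)=1$ and $c_s(g_j)=0$ for the other $s\le R$.

Under (C2), take $g_j=\rho_{jr}$. The identities $E[\rho_{js}\varphi]=E[\rho_{j,s-1}\varphi']$, with $\rho_{j0}=1$, give these values and also $g_j^{[R]}=0$.

Under (C3), take $g_j$ in the span of $q_{j1},\dots,q_{jR}$. These polynomials are monic with bounded coefficients. The interval in (C3) lies in $[-C,C]$, because $E\xi_j^2=1$. Their Gram matrix is therefore at least $c\,\mathrm{Id}$, so $g_j$ exists and $\|g_j\|\le C$.

Take $h_j=\gamma_jg_j$. Then $T_r=T$ and the other $T_s$ vanish. Under (C2) we have $\Xi=0$. Under (C3) we have $\ell^R\mathcal I_X\le C\ell^R|T|^2/\lambda_r\le C\ell|T|^2$. In both cases Lemma 3.6 gives $\|S_h-H_T\|^2\le C\ell|T|^2$. By (8) and Lemma 3.2,

$$\mathcal I_Y(h)=\|S_h-H_T\|^2+2r!|T|^2-\|H_T\|^2\le(1+C\ell)\mathcal V(u).$$

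Since $r!\sum_ju_jc_r(h_j)=\mathcal V(u)$, this proves (ii). □

**Remark.** The working covariance can be learned from the data. Suppose that $\lambda_2>0$ and that the $\theta_j$ are known within a bounded factor. Let $v$ be the largest diagonal entry of $(P^{\circ2})^{-1}$. Apply (3) with $r=2$ to $O(\log(I/\epsilon))$ batches of size $O(v/\delta^2)$, and take medians. By (i), with probability at least $1-\epsilon$ all variances are estimated within relative error $\delta$.

Thus, if $n/(v\log I)\to\infty$, a vanishing fraction of the sample gives $\nu\to1$ in probability. Part (i) then applies conditionally to the remaining observations. Under the conditions of (ii), order $v$ observations are needed in any case to estimate the variances without bias and with bounded relative variance.

### 3.3. Comparison with other projections

We now ask whether another finite design can remove the loss entirely. For nonzero $\beta_1,\dots,\beta_K$, let $\mathcal R$ be the $L^2$ closure of all sums of square integrable variables $g_k(\beta_k^T\mathbf Y)$. It contains the influence functions of both estimators proposed in [9]. Call the design *efficient for link $i$* if $E[h(X_i)\mid\mathbf Y]\in\mathcal R$ for every bounded $h$. This says that no information is lost in any submodel that varies the distribution of $X_i$.

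**Theorem 3.3.** *Suppose that no two columns of $A$ are proportional. Suppose also that each link has a positive $C^\infty$ density on $\mathbb R$ with integrable derivatives of all orders. A finite design is efficient for link $i$ if and only if*

(a) *it contains a multiple of $\Sigma^{-1}A^i$, and*

(b) *every $X_j$ with $j\ne i$ and $P_{ij}\ne0$ is Gaussian.*

*In particular, if $\ell<1$, a finite design is efficient for all links if and only if all links are Gaussian and the design contains the correlation rule.*

*Proof.* We express the projections as $\beta_k^TW$ and take the $\beta_k$ pairwise nonproportional. Put $a=a_i$, and let $W^\perp$ be the orthogonal projection of $W$ onto $a^\perp$. It does not involve $\xi_i$.

Assume (a) and (b). The variable $\sum_{j\ne i}P_{ij}\xi_j$ involves only Gaussian links and is uncorrelated with $W^\perp$. Hence $(\xi_i,Z_i)$ is independent of $W^\perp$, and $E[h(\xi_i)\mid W]=E[h(\xi_i)\mid Z_i]\in\mathcal R$.

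Conversely, assume efficiency. The density $p$ of $W$ is positive and smooth. For a smooth function $G$, let $d^sG(w)$ be the form $v\mapsto\langle\nabla^sG(w),v^{\otimes s}\rangle$. Let $L_s$ be the span of the forms $(\beta_k^Tv)^s$. Let $\mathcal S$ be the translation invariant space of smooth $G$ with $d^sG(w)\in L_s$ for all $s\ge1$ and all $w$.

The function

$$m_t(w)=\frac{p(w+ta)}{p(w)}=E\Big[\frac{f_i(\xi_i+t)}{f_i(\xi_i)}\,\Big|\,W=w\Big]$$

is, by truncation, a local $L^1$ limit of sums $\sum_kg_k(\beta_k^Tw)$. If a homogeneous polynomial $Q$ vanishes at all $\beta_k$, then $Q(\nabla)$ annihilates these sums in the sense of distributions. Hence it annihilates $m_t$. By duality, $m_t\in\mathcal S$.

*Step 1: $\nabla m_t(w)$ always lies on one of the lines $\mathbb R\beta_k$.* We use an elimination of the kind that bounds the rank of a web [23]. If the claim fails, it fails for some $m=m_t$ throughout a ball $O$.

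Let $s=2K$. At each point of $O$, multiplication by $dm$ maps $L_{s-1}$ injectively into the forms of degree $s$ modulo $L_s$. To see this, suppose that

$$(v^T\nabla m)\sum_kx_k(\beta_k^Tv)^{s-1}=\sum_ky_k(\beta_k^Tv)^s\quad\text{for all }v .$$

Fix $k$. For $l\ne k$, choose $v_l\perp\beta_l$ with $\beta_k^Tv_l\ne0$. Choose $v_k\perp\beta_k$ with $v_k^T\nabla m\ne0$. Applying $\partial_{v_k}\prod_{l\ne k}\partial_{v_l}^2$ in the variable $v$ gives $x_k=0$.

Now suppose that both $G$ and $mG$ belong to $\mathcal S$. By Leibniz's rule,

$$d^s(mG)=m\,d^sG+s\,dm\,d^{s-1}G+\text{terms involving }G,\dots,d^{s-2}G .$$

Reduce this modulo $L_s$. By injectivity, $d^{s-1}G$ is a linear function of $G,\dots,d^{s-2}G$ on $O$, with smooth coefficients that do not depend on $G$. These derivatives thus solve a linear differential system along each radius of $O$. So the restrictions to $O$ of all such $G$ form a finite-dimensional space.

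For every $x\in\mathbb R$, the function $G=p(\cdot+xa)/p(\cdot+ta)$ is a translate of $m_{x-t}$, and $mG=m_x$. Hence the functions $p(\cdot+xa)$ span a space of some finite dimension $N$ on $O$.

Choose $w\in O$ such that $\varphi(x)=p(w+xa)$ is integrable. The vectors $(\varphi(x),\dots,\varphi^{(N)}(x))$, $x\in\mathbb R$, lie in a proper subspace. Thus $\varphi$ solves a nontrivial homogeneous linear differential equation with constant coefficients. Taking Fourier transforms gives $\varphi=0$, a contradiction.

*Step 2: the density factorizes.* Let $\sigma=a^T\nabla\log p$. Since $\nabla\sigma=\lim_{t\to0}\nabla m_t/t$, this gradient also lies on the lines $\mathbb R\beta_k$. The sets $O_k$ on which it is a nonzero multiple of $\beta_k$ are open and disjoint. On $O_k$, $\sigma$ is locally a function of $\beta_k^Tw$.

Let $w\in O_k$. In the hyperplane $w+\beta_k^\perp$, the set where $\nabla\sigma$ equals $\nabla\sigma(w)$ is both open and closed. Hence $O_k$ contains that hyperplane. Since nonparallel hyperplanes meet, at most one $O_k$ is nonempty. Thus $\sigma$ is a function of $\beta^Tw$ for a single direction $\beta$ of the design.

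If $\beta^Ta=0$, then $p$ is exponential along all lines parallel to $a$, contrary to integrability. So $\beta^Ta\ne0$, and integration along $a$ gives $p(w)=p_1(\beta^Tw)p_2(w^\perp)$. Therefore $\beta^TW$ is independent of $W^\perp$.

*Step 3: conclusion.* Since $\operatorname{cov}(W)=\mathrm{Id}$, independence forces $\beta\propto a$, which is (a). Let $j\ne i$ and $P_{ij}\ne0$. Choose $v\perp a$ with $v^Ta_j\ne0$. Then $\xi_j$ has a nonzero coefficient in both of the independent linear forms $a^TW$ and $v^TW$. By the Darmois–Skitovich theorem [18], such a variable is Gaussian. This is (b).

Finally, if $\ell<1$, then $\sum_{i\ne j}P_{ij}^2=P_{jj}-P_{jj}^2>0$ for every $j$. This gives the last assertion. □

**Remark.** For Gaussian links with a power relation between mean and variance, the link scores are quadratic. The first part of the proof shows that $S_h\in\mathcal L$ with $R=2$. With optimal weights, the correlation projections are therefore exactly efficient in the traffic model simulated in [9, Section 4.1].

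## 4. Applications to models in network tomography

### 4.1. Traffic demand tomography

Consider one router with $m$ inputs and $m$ outputs. The case $m=4$ is the network of [7, 9]. The flows are indexed by pairs $(u,v)$, and their row and column sums are observed. Thus $I=m^2$ and $J=2m-1$.

With equal variances, $P$ has entry $x=(2m-1)/m^2$ on the diagonal, $y=(m-1)/m^2$ for two flows sharing an input or an output, and $z=-1/m^2$ otherwise. For $r\ge2$, the matrix $P^{\circ r}$ has the eigenvalue

$$x^r-2y^r+z^r=(2^r-2)m^{-r}\{1+O(1/m)\}$$

with multiplicity $(m-1)^2$. The other eigenvalues exceed it by $m(y^r-z^r)$ or $2m(y^r-z^r)+m^2z^r$, and both amounts are positive for large $m$.

If the variances differ by a factor of at most $b$, then $\ell\le2b/m$. Also $\lambda_r$ decreases by a factor of at most $b^r$. This follows because $u^T(P^{\circ r})^{-1}u$ is the minimum of $\langle T,\Sigma^{\otimes r}T\rangle$ subject to $\theta_j^{r/2}\langle T,(A^j)^{\otimes r}\rangle=u_j$.

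For large $m$, the conditions on the network in Corollary 3.1 and Theorem 3.2 therefore hold with $R=d+2$ and $R=r+2$, respectively. The asymptotic relative efficiency of the correlation rule is $1-O(1/m)$. With equal variances, the optimal variance for the standardized $r$th cumulant of one flow is

$$\frac{r!\,m^r}{(2^r-2)\,n}\Big\{1+O\Big(\frac1m+\frac1n\Big)\Big\}.$$

The leading term is the same for all flow distributions satisfying (C1) and the first part of (C3).

The Poisson model of Vardi [25] does not satisfy (C1), and its likelihood is a sum over contingency tables. For the router, a discrete argument gives the same efficiency even when all counts are small.

**Theorem 4.1.** *Let the $m^2$ flows be Poisson with unknown rates $\theta_j\in[1/B,B]$, and take $R=2$. For $m\ge m_0(B)$, the information matrices for the rates satisfy $\mathcal I_Y\preceq(1+C/m)\,\mathcal I_{1D}$.*

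*Proof.* Let $N=\Theta A^T\Sigma^{-1}A=\Theta^{1/2}P\Theta^{-1/2}$. Its operator norm is at most $B$. The matrix $\mathrm{Id}-N$ maps into $\ker A$, the space of tables with zero margins. Split a direction of the rate vector as $\dot\theta=N\dot\theta+w$. The first part has a score $S_0$ that is linear in $\mathbf Y$, and so lies in $\mathcal L$.

Put $\Delta_jG(y)=G(y+A^j)-G(y)$ and $L_w=\sum_jw_j\Delta_j$. The score $S_w$ of the second part satisfies $E[S_wG]=EL_wG$ for bounded $G=G(\mathbf Y)$. Poisson summation by parts gives $E\Delta_j^pG=E[g_{jp}G]$. Here $g_{jp}$ is a centered polynomial in $X_j$ of bounded norm, and $g_{j1}=\xi_j/\sqrt{\theta_j}$. By Lemma 3.1,

$$\Big|E\sum_{\mathbf j}u_{\mathbf j}\Delta_{j_1}\cdots\Delta_{j_r}G\Big|\le C|u|\,\|G\|,\qquad 1\le r\le3. \tag{15}$$

The routing gives

$$(1+\Delta_{uv'})(1+\Delta_{u'v})=(1+\Delta_{uv})(1+\Delta_{u'v'}).$$

Multiply by $w_{uv}$, sum over $u,v$ and average over $u',v'$. Since $w$ has zero margins,

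$$L_w=Q_w-\bar\Delta L_w,\qquad Q_w=\sum_{u,v}w_{uv}\bar\Delta_{u\cdot}\bar\Delta_{\cdot v},$$

where the bars denote overall, row and column averages. Both $Q_w$ and $\bar\Delta L_w$ are quadratic in the $\Delta_j$, with coefficient arrays of norm at most $|w|/m$. Consequently, for any $w_1,\dots,w_I\in\ker A$, (15) gives

$$\Big|E\sum_kL_{w_k}\Delta_kG\Big|\le\frac Cm\Big(\sum_k|w_k|^2\Big)^{1/2}\|G\|. \tag{16}$$

Let $\Phi$ be the symmetric coefficient matrix of $Q_w$. Apply (16) to $\bar\Delta L_w$ and to both terms of

$$\Phi-N\Phi N^T=(\mathrm{Id}-N)\Phi+N\Phi(\mathrm{Id}-N)^T .$$

This gives

$$E[S_wG]=\sum_{j,k}(N\Phi N^T)_{jk}E\Delta_j\Delta_kG+O(m^{-2}|w|\,\|G\|).$$

The zero margins also give $A\Phi A^T=\frac12\sum_jw_jA^jA^{jT}$. Hence $(N\Phi N^T)_{jk}=\sqrt{\theta_j\theta_k}\,t_{jk}$ for the tensor $T=\frac12\sum_j(w_j/\theta_j)a_j^{\otimes2}$. The terms with $j\ne k$ add up to $E[M_TG]$. By (5) and (15), the diagonal terms contribute $O(\sqrt\ell\,|T|\,\|G\|)$.

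Since $|T|^2\ge c\lambda_2|w|^2\ge c|w|^2/m^2$, Lemma 3.2, which needs only moment bounds, gives $\|S_w-H_T\|^2\le C|T|^2/m$. As $H_T\in\mathcal L$, we obtain $\mathcal I_Y-\mathcal I_{1D}\le C|T|^2/m$. Finally, $S_0$ is orthogonal to $M_T$, so for large $m$

$$\mathcal I_{1D}^{1/2}\ge\|S_0+M_T\|-C|T|/\sqrt m\ge|T|. \qquad\square$$

### 4.2. Network delay tomography

For a multicast tree whose internal nodes have at least two children, $\lambda_2>0$, but $\ell$ is not small. Under (C1) and (C2), Theorem 3.2 still places the correlation rule within a constant factor of the information bound. The factor is the same for all such trees and all link variances, however unequal.

Next consider the M/M/1 delay, with $\Pr(X>x)=ue^{-x/v}$ for $x\ge0$. Hardy's inequality $E\{\varphi(X)-\varphi(0)\}^2\le4v^2E\varphi'(X)^2$ gives (C1). The cumulants are $(r-1)!\,v^r\{1-(1-u)^r\}$, and the map $(u,v)\mapsto(\kappa_2,\kappa_3)$ has nonzero Jacobian. So (14) holds with $d=3$, uniformly over all $v$ and over $u$ in compact subsets of $(0,1)$.

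Two delay networks show that Theorem 3.1 is sharp.

*The order $\ell$ cannot be improved.* Let $R\ge3$. Replace each edge of the two-leaf tree by $N$ links of unit variance in series, so that $\ell=2/(3N)$. In suitable orthonormal coordinates $(x,y)$ for $W$, the three edges have directions $(1,0)$ and $(1/2,\pm\sqrt3/2)$, up to sign. Give the links on the first edge a gamma distribution of shape $2R+1$, and let the others be Gaussian. Then (C1) and (C2) hold.

The density of $W$ is $q(x)\phi(y)$, where $\phi$ is the standard normal density. Give each link on the second edge the score $\frac32(\xi_j^2-1)$. Then

$$S_h=\frac{q''(x)}{4q(x)}-\frac{\sqrt3}2(\log q)'(x)\,y+\frac34(y^2-1).$$

The operator $D=\partial_y(3\partial_x^2-\partial_y^2)$ annihilates every function of any one of the three projections. On the other hand, $DS_h=-\frac{3\sqrt3}2(\log q)'''$.

The first coordinate has a Gaussian summand of variance $1/3$. By Fourier inversion, its Edgeworth expansion therefore holds together with derivatives. It gives $(\log q)'''=\gamma_N+O(1/N)$ on $[-1,1]$, where the third cumulant $\gamma_N$ is a positive constant times $N^{-1/2}$.

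Fix a nonzero smooth $\zeta\ge0$ supported in $(-1,1)^2$. The density of $W$ is bounded below there. For large $N$ and every $F\in\mathcal R$,

$$cN^{-1/2}\le\Big|\int(S_h-F)\,D\zeta\,dx\,dy\Big|\le C\|S_h-F\|.$$

Thus $\mathcal I_Y-\mathcal I_{1D}\ge c\ell$, even if all functions of the projections are allowed. Meanwhile $\mathcal I_Y=O(1)$ by Lemma 3.6, and $\ell^R\mathcal I_X=O(\ell^{R-1})=o(\ell)$.

*The restriction on $\ell\log I$ cannot be dropped.* Take $J=4^N$ paths. Each consists of a common link $X_0$ of variance $1/J$ and $N$ private links of variance one. Let all delays be M/M/1 with $u=1/2$. Then $\ell\le1/N$, and $\ell\log I$ stays bounded.

With probability $1-(1-2^{-N})^J\to1$, all private links of some path are idle, and then $\min_kY_k=X_0$. For a bounded score of norm one on the common link, it follows that $\mathcal I_Y\to1$.

However, $|T_r|^2\le C\ell$ for this score. Multilinear forms of different orders are orthogonal, so Lemma 3.2 gives $\|\sum_rH_{T'_r}\|^2\ge c\sum_r|T'_r|^2$ for all symmetric $T'_r$ when $\ell$ is small. By (8), $\mathcal I_{1D}\le C\ell$. Hence (2) fails for these networks.

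## 5. Conclusion and future work

The correlation rule was derived for Gaussian links, and among smooth positive densities these are the only links for which any finite design is exactly efficient. Its approximate optimality is much more general. When leverages are small, a few moments of one projection per link retain almost all of the information in the joint distribution, with constants that do not grow with the network.

Several questions remain. We have not optimized the dependence of the constants on $B$ and $R$. Lattice distributions are covered only in Theorem 4.1, and it would be useful to know which other routing matrices allow such a result. Finally, our parametric results use optimally weighted moments. We do not know whether the unweighted sum of marginal log-likelihoods in [9] has the same efficiency.
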